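# Approximately Listing Competitive Equilibria with Mixed Manna: Tight Bounds and the Cost of a Single Good

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When goods and bads are divided under linear utilities and equal budgets, and the bads dominate, there can be many competitive equilibria (CE). Garg and McGlaughlin list all of them in polynomial time when the number $n$ of agents or the number $m$ of items is constant. We determine how short such a list can be if it only has to represent every CE up to a fixed factor in each agent's utility.

For constant $n\ge3$, the worst-case length is $\Theta(m^{n-2})$ for mixed manna and $\Theta(m^{\lfloor n/2\rfloor})$ when all items are bads. One good, valued equally by everyone, suffices for the larger bound. For a constant number of items, $k$ of them bads, the length is $O((\log n)^{k-1})$, which is tight already without goods.

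A single good also makes selection hard. With bads alone, the largest geometric mean of disutilities over all CE can be estimated within a factor $2m$ in polynomial time, and it has an approximation scheme that is fixed-parameter tractable in $n$. With one good, estimating it within a factor $2^{s^{1-\eta}}$, for input size $s$ and any fixed $0<\eta<1$, is NP-hard and W[1]-hard in $n$. The lower bounds for few agents and for selection use utilities of exponential magnitude.

## KEYWORDS

Fair division; Competitive equilibrium; Mixed manna; Lower bounds

## 1 INTRODUCTION

A mixed manna is a collection of divisible items that includes both goods and bads, such as the assets and debts of a firm. Bogomolnaia et al. [1] showed that competitive equilibrium (CE) with equal budgets divides it in an envy-free and efficient way. They also classified instances as positive, null, or negative. In the first two types, all CE give the same utilities. In a negative instance, different CE can treat an agent very differently, and someone has to choose among them.

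Garg and McGlaughlin [10] therefore compute all CE, arguing that a fair choice may require the whole list. Their algorithm examines $O((mn^2)^n)$ cells when the number $n$ of agents is constant, and $O((nm^2)^m)$ cells when the number $m$ of items is constant. It extends a result of Brânzei and Sandomirskiy [4] from bads to mixed manna.

Two questions follow. First, a person choosing an outcome has no use for equilibria that nearly coincide. How much of the list remains once these are identified? Second, the known algorithms for negative instances have essentially the same guarantees with and without goods. Do the goods add any difficulty?

### 1.1 Our Contribution

We study negative instances with linear utilities and equal budgets. An *$\alpha$-menu* is a set of CE that matches every CE within a factor $\alpha$ in the utility of every agent. For fixed $\alpha>1$ we find the worst-case size of the smallest menu, up to constant factors, in both regimes of [10].

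| | bads only | mixed manna |
|---|---|---|
| constant $n\ge3$ | $\Theta(m^{\lfloor n/2\rfloor})$ | $\Theta(m^{n-2})$, tight with one good |
| constant $m$, with $k$ bads | $\Theta((\log n)^{k-1})$ | $O((\log n)^{k-1})$ |

The upper bounds do not depend on the magnitude of the utilities. The lower bounds in the first row are unconditional and hold for every $\alpha$, with utilities of $O(m\log2\alpha)$ bits. Thus no listing algorithm, however coarse its precision, can improve the exponent $n$ of [10] below $n-2$. From five agents on, one good raises the exponent above anything that bads alone can produce. With few items, in contrast, a polylogarithmic part of the list always suffices.

We then ask whether one can select an equilibrium without listing. Bogomolnaia et al. [1] propose the CE that maximizes the product of disutilities. With bads alone, we approximate its geometric mean within $1+\varepsilon$ in time $(n/\varepsilon)^{O(n)}s^{O(1)}$, where $s$ is the input size. With one good, under the Exponential Time Hypothesis (ETH), no algorithm running in time $f(n)s^{o(n)}$ achieves even the factor $2^{s^{1-\eta}}$, for any fixed $0<\eta<1$.

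To our knowledge, these are the first tight bounds on menus for general $n$, and the first separations in size or complexity between negative mixed manna and pure bads.

### 1.2 Related Work

Earlier bounds count equilibrium utility profiles exactly. Bogomolnaia et al. [1] prove the tight bounds $2m-1$ for two agents and $2n-1$ for two items, and give examples with exponentially many profiles in $\min(n,m)$. Our constructions for few agents start from their two-agent example with geometrically growing disutilities. For bads, [4] gives the upper bound $(2m+1)^{n(n-1)/2}$. The general technique for approximating Pareto sets [15] gives bounds that grow with the bit length of the numbers.

For finding a single CE, there are a pivoting algorithm [5] and an FPTAS [3], both of which cover mixed manna. Garg et al. [9] give a polynomial-time algorithm for negative instances with a constant number of bads. Like them, we use the prices of the bads to describe an equilibrium. Finding an exact CE of bads with general budgets is CLS-complete [11, 13]. That result does not concern menus or selection.

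Our upper bound for bads adapts the random sampling method of Clarkson and Shor [8]. Its exponent has the same origin as that for unions of axis-parallel cubes [2]. Proposition 2.3 restates the selection result of [1] in a dual form, close to the program of [6]. Kulkarni et al. [12] used cancellation between goods and bads to prove inapproximability of a different quantity, the maximin share of indivisible items.

## 2 PRELIMINARIES

There are $n$ agents and $m$ items in unit supply. Agent $i$ has utility $u_{ij}$ per unit of item $j$. An allocation $x\ge0$ satisfies $\sum_i x_{ij}=1$ for all $j$. Its *profile* is the vector of disutilities $v(x)$, where $v_i(x)=-\sum_j u_{ij}x_{ij}$.

Item $j$ is a *good* if $\max_i u_{ij}>0$ and a *bad* if $\max_i u_{ij}<0$. As in [10], we delete items with $\max_i u_{ij}=0$, which go to an indifferent agent at price zero. An instance is *negative* if every allocation gives some agent negative utility. Every negative instance has a CE in the following sense [1].

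**Definition 2.1.** An allocation $x$ and prices $p$ form a CE if, for every agent $i$, we have $p\cdot x_i=-1$ and $x_i$ maximizes her utility over $\{y\ge0:p\cdot y\le-1\}$.

### 2.1 Weights and Prices

For weights $\lambda\in\mathbb R^n_{>0}$, define
$$p_j(\lambda)=\max_i\lambda_iu_{ij},\qquad h(\lambda)=-\sum_jp_j(\lambda)=\min_x\lambda\cdot v(x).$$
Agent $i$ *attains* item $j$ if $\lambda_iu_{ij}=p_j(\lambda)$. An allocation is *$\lambda$-efficient* if agents hold only items that they attain. Equivalently, it minimizes $\lambda\cdot v(x)$. If $h(\lambda)>0$ for some $\lambda$, the instance is negative. The next characterization is standard [1, 10].

**Proposition 2.2.** *The pair $(x,p)$ is a CE if and only if, for some weights $\lambda$, the allocation $x$ is $\lambda$-efficient, $p=p(\lambda)$, and $\lambda_iv_i(x)=1$ for all $i$.*

*Proof.* By LP duality, a bundle $x_i$ with $p\cdot x_i=-1$ is optimal if and only if some $\beta_i\ge0$ satisfies $u_{ij}\le\beta_ip_j$ for all $j$, with equality when $x_{ij}>0$. In that case $v_i=\beta_i$. In a CE, agent $i$ holds an item $j$ with $p_j<0$. If $\beta_i=0$, then $\max_l u_{lj}=0$, which we excluded. So we can take $\lambda_i=1/\beta_i$. The converse follows by taking $\beta_i=1/\lambda_i$. ∎

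For a bad $j$ we write $\pi_j=-p_j>0$. In a CE, every agent earns at least $1$ from bads, and
$$v_i=\min_{j\text{ bad}}|u_{ij}|/\pi_j,\tag{1}$$
with the minimum achieved at every bad that she holds.

### 2.2 The Selection of Bogomolnaia et al. [1]

Let $\operatorname{gm}$ denote the geometric mean, and let $\Phi$ be the largest value of $\operatorname{gm}(v)$ over all CE profiles $v$.

**Proposition 2.3.** *In a negative instance, $n\Phi=\max_{\lambda>0}h(\lambda)/\operatorname{gm}(\lambda)$.*

*Proof.* At a CE we have $h(\lambda)=n$, so the ratio equals $n\operatorname{gm}(v)>0$. The ratio is scale invariant, and $h(\lambda)\le C\min_i\lambda_i$ for a constant $C$ depending on the instance. So the positive part of the ratio tends to zero at the boundary of the simplex, and the maximum is achieved.

Scale a maximizer $\lambda$ so that $h(\lambda)=n$, and put $v_i=1/\lambda_i$. For all $\mu>0$, the AM–GM inequality gives
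$$h(\mu)\le n\operatorname{gm}(\mu)/\operatorname{gm}(\lambda)\le\mu\cdot v,$$
with equality at $\mu=\lambda$. Thus $v$ is a supergradient of $h$ at $\lambda$. The supergradients of $h$ at $\lambda$ are exactly the profiles of $\lambda$-efficient allocations, so $v$ is a CE profile. ∎

### 2.3 Menus and Boxes

**Definition 2.4.** Two positive vectors are *$\alpha$-close* if their ratio lies in $[1/\alpha,\alpha]$ in every coordinate. An *$\alpha$-menu* is a set of CE such that every CE profile is $\alpha$-close to the profile of one of its members.

If $K$ CE profiles are pairwise not $\alpha^2$-close, every $\alpha$-menu has at least $K$ members. This remains true if menus may contain arbitrary vectors.

A *box* is a product of dyadic intervals $[2^t,2^{t+1})$ with $t\in\mathbb Z$. In constant dimension we use two simple facts.

- If the CE profiles meet $K$ boxes, then subdividing the boxes gives an $\alpha$-menu of size $O(K)$.
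- If every point of $S$ is $O(1)$-close to a point of $S'$, then $S$ meets at most $O(1)$ times as many boxes as $S'$.

Our induction needs a relaxation of equal budgets. For $B\ge1$, a profile $v$ is *$B$-balanced* if it comes from a $\lambda$-efficient allocation with $1\le\lambda_iv_i\le B$ for all $i$. CE profiles are the $1$-balanced ones.

**Lemma 2.5.** *Fix $n\ge2$, $B$, and an agent $l$. The $B$-balanced profiles of an instance whose coordinates other than $l$ lie in a given box meet $O(1)$ boxes.*

*Proof.* Let $\delta=1/(2nB)$. Split the given box into $O(1)$ parts, each consisting of pairwise $(1+\delta)$-close points. Let $v,v'$ be $B$-balanced profiles from one part, and let $\lambda$ be the weights of $v$. Since $\lambda\cdot v'\ge\lambda\cdot v$,
$$\lambda_l(v_l-v_l')\le\sum_{i\ne l}\lambda_i(v_i'-v_i)\le\delta nB\le\tfrac12\lambda_lv_l .$$
Hence $v_l'\ge v_l/2$, and by symmetry $v_l\ge v_l'/2$. ∎

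## 3 BOUNDS

We state the three results, illustrate the main construction, and then give the proofs. All instances in the theorems are negative.

**Theorem 3.1.** *Fix $n\ge3$ and $\alpha>1$, and consider instances with at most $m$ items.*

*(a) Every instance has an $\alpha$-menu of size $O(m^{n-2})$. Some instances with a single good, valued equally by all agents, require size $\Omega(m^{n-2})$.*

*(b) Every instance without goods has an $\alpha$-menu of size $O(m^{\lfloor n/2\rfloor})$. Some instances without goods require size $\Omega(m^{\lfloor n/2\rfloor})$.*

*The constants in the lower bounds depend only on $n$, and the utilities in these instances are integers of $O(m\log2\alpha)$ bits.*

**Theorem 3.2.** *Fix $m$ and $\alpha>1$. Every instance with $n\ge2$ agents and $m$ items, $k$ of them bads, has an $\alpha$-menu of size $O((\log n)^{k-1})$. For fixed $k$, some instances with $k$ bads and no goods require size $\Omega((\log n)^{k-1})$.*

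To *estimate $\Phi$ within a factor $R$* means to output a number in $[\Phi/R,\Phi]$. Let $s$ be the binary size of the input.

**Theorem 3.3.** *(a) Without goods, $\Phi$ can be estimated within a factor $2m$ in polynomial time. For $0<\varepsilon\le1/2$, it can be estimated within a factor $1+\varepsilon$ in time $(n/\varepsilon)^{O(n)}s^{O(1)}$.*

*(b) Fix $0<\eta<1$. With a single good, valued equally by all agents, estimating $\Phi$ within a factor $2^{s^{1-\eta}}$ is NP-hard and W[1]-hard in $n$. Under ETH it cannot be done in time $f(n)s^{o(n)}$ for any computable $f$.*

**Example 1.** Three agents divide six bads and one good, with the following utilities.

| agent | first ladder of bads | second ladder of bads | good |
|---|---|---|---|
| 0 | $-1,\ -1,\ -1$ | $-1,\ -1,\ -1$ | $2$ |
| 1 | $-10,\ -100,\ -1000$ | $-1000,\ -1000,\ -1000$ | $2$ |
| 2 | $-1000,\ -1000,\ -1000$ | $-10,\ -100,\ -1000$ | $2$ |

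Give agent 1 the first $t_1$ bads of the first ladder, agent 2 the first $t_2$ bads of the second, and agent 0 everything else. Both $(t_1,t_2)=(1,2)$ and $(2,1)$ give a CE, with profiles $(1,10,110)$ and $(1,110,10)$. The good lets agent 0 take many expensive bads and still meet her budget exactly. She cares only about $t_1+t_2$.

### 3.1 Instances with Many Distant Equilibria

We prove the lower bounds of Theorem 3.1. Let $R=\lceil\alpha^2\rceil$ and $S_t=R+R^2+\dots+R^t$. Since $R\ge2$, we have $R^t\le S_t<R^{t+1}$ and $S_{t+1}>RS_t$.

**One good.** The agents are $0,1,\dots,r$, where $r=n-1\ge2$. Let $L\ge1$. Choose $T$ such that at least $L^{r-1}/r$ vectors $t\in\{1,\dots,L\}^r$ have sum $T$. This is possible because there are at most $rL$ sums.

For $1\le i\le r$ and $1\le\ell\le L+1$, create a bad $(i,\ell)$. Its disutility is $1$ for agent $0$, $R^\ell$ for agent $i$, and $R^{L+1}$ for everyone else. Add one good, which all agents value at $r(L+1)-T-1\ge1$.

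Given $t$ with sum $T$, assign to each agent $i\ge1$ the bads $(i,\ell)$ with $\ell\le t_i$, and assign all other items to agent $0$. Then $v_0=1$ and $v_i=S_{t_i}$. Put $\lambda_i=1/v_i$. The weighted disutility of bad $(i,\ell)$ is:

- exactly $1$ for agent $0$;
- at most $1$ for agent $i$ if $\ell\le t_i$, and more than $1$ otherwise;
- more than $1$ for every other agent.

Agent $0$ has the largest weight, so she attains the good. The allocation is therefore $\lambda$-efficient, and it is a CE by Proposition 2.2. The instance is negative because $h(\lambda)=n$.

Distinct vectors $t$ give profiles that differ by a factor greater than $R\ge\alpha^2$ in some coordinate. There are $r(L+1)+1$ items, so every $\alpha$-menu has size $\Omega(m^{n-2})$.

**Bads only.** Form $\lfloor n/2\rfloor$ pairs of agents. Each pair gets its own bads $\ell=1,\dots,L+1$, with disutility $R^\ell$ for its first agent and $R^{L+2-\ell}$ for its second. An unpaired agent gets one bad of her own, with disutility $R$. All other disutilities equal $R^{L+1}$.

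In each pair choose $t\in\{1,\dots,L\}$. Give the bads $\ell\le t$ to the first agent and the rest to the second. Their disutilities are $S_t$ and $S_{L+1-t}$. Every agent $i$ now has $|u_{ij}|\le v_i$ on the bads that she holds, and $|u_{ij}|>v_i$ on all others. So the allocation is efficient for $\lambda_i=1/v_i$. This gives $L^{\lfloor n/2\rfloor}$ CE, no two of them $\alpha^2$-close. ∎

### 3.2 Constant Number of Agents: Bads Only

Call $\sum_{j\text{ bad}}\pi_j$ the *turnover* of a CE. It is the value of the maximum flow in the network of [10]. Without goods it equals $n$, so the next lemma completes Theorem 3.1(b).

**Lemma 3.4.** *Fix $n\ge2$. In any instance, the profiles of the CE with turnover at most $F$ meet $O(F^nm^{\lfloor n/2\rfloor})$ boxes.*

*Proof.* We build a random polytope in which each such CE is likely to be recorded by a facet.

For every agent $i$ and bad $j$, draw an independent exponential variable $\tau_{ij}$ with mean $F$. Define $z^{ij}\in\mathbb R^n_{>0}$ by
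$$z^{ij}_i=4n\tau_{ij}/|u_{ij}|,\qquad z^{ij}_l=\tau_{ij}/|u_{lj}|\quad(l\ne i).$$
By the Upper Bound Theorem [14], the convex hull of these at most $nm$ points has $O(m^{\lfloor n/2\rfloor})$ faces of dimension $n-1$.

Fix a CE with turnover at most $F$ and weights $\lambda$. Say that agent $i$ *succeeds* if she holds a bad $j$ such that
$$\frac{\pi_j}{4n}\le\tau_{ij}\le\frac{\pi_j}{2n},\qquad \tau_{ij'}>4\pi_{j'}\ \text{ for all bads }j'\ne j.$$
These events are disjoint for different $j$. The event for $j$ has probability at least
$$\frac{\pi_j}{4nF}\exp\Big(-\frac4F\sum_{j'}\pi_{j'}\Big)\ge\frac{\pi_j}{4e^4nF}.$$
The values $\pi_j$ of the bads held by $i$ sum to at least $1$. By independence, all agents succeed with probability at least $(4e^4nF)^{-n}$.

Suppose that they do, with bads $j(1),\dots,j(n)$. Divide coordinate $l$ of every point by $\lambda_l$, which preserves the faces of the hull. Recall that $\lambda_l|u_{lj}|\ge\pi_j$, with equality for every holder of $j$. So the rescaled point $z^{i,j(i)}$ has coordinate $i$ in $[1,2]$ and all other coordinates at most $1/(2n)$. Each of the remaining points has a coordinate greater than $4$.

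Let $Q$ be the matrix whose rows are the $n$ selected points. It is strictly diagonally dominant, hence invertible. The map
$$\omega\mapsto\Big(\big(1-\textstyle\sum_{l\ne i}Q_{il}\omega_l\big)/Q_{ii}\Big)_i$$
sends $[0,1]^n$ into $[1/4,1]^n$. Its fixed point satisfies $Q\omega=\mathbf1$ and $\omega\ge\frac14\mathbf 1$. All remaining points $z$ therefore satisfy $\omega\cdot z>1$, so the selected points span a face of dimension $n-1$.

In the original coordinates, the maximum of coordinate $i$ over this face lies in $[\lambda_i,2\lambda_i]$. Since $v_i=1/\lambda_i$, one face can arise in this way from the CE of at most $2^n$ boxes.

Now choose one CE from each of the $K$ boxes in question. Taking expectations gives $K(4e^4nF)^{-n}\le2^n\cdot O(m^{\lfloor n/2\rfloor})$. ∎

### 3.3 Constant Number of Agents: Mixed Manna

Let $K_n(m,B)$ be the largest number of boxes met by the $B$-balanced profiles of an instance with $n$ agents and at most $m$ items. In this subsection, constants depend on $n$ and $B$.

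We first describe how to merge two agents. Let $a<n$, and let $j$ be an item with $u_{aj}u_{nj}>0$. Put $\rho=u_{aj}/u_{nj}$. The instance $I_{a,j}$ is obtained by deleting agent $n$ and giving agent $a$ the utility $\max(u_{aj'},\rho u_{nj'})$ for each item $j'$.

Suppose that $x$ is $\lambda$-efficient and $\lambda_n=\rho\lambda_a$. Handing the bundle of $n$ to $a$ gives a $(\lambda_1,\dots,\lambda_{n-1})$-efficient allocation of $I_{a,j}$. Agent $a$ then has disutility $v_a+\rho v_n$, and the other disutilities are unchanged. We call the result the *merged profile*.

**Lemma 3.5.** *For $n\ge4$, we have $K_n(m,B)\le O(m)\cdot K_{n-1}(m,2B)$.*

*Proof.* Let $v=v(x)$ be $B$-balanced with weights $\lambda$. Decrease the weight of agent $n$ for as long as $x$ stays efficient. Agent $1$ holds a bad, so this stops at some value $\theta\in(0,\lambda_n]$. At that value, $\theta u_{nj}=\lambda_au_{aj}\ne0$ for some item $j$ and some $a<n$. Thus $\theta=\rho\lambda_a$, and
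$$1\le\lambda_a(v_a+\rho v_n)=\lambda_av_a+\theta v_n\le2B.$$
The merged profile is therefore $2B$-balanced in $I_{a,j}$, and it is $2B$-close to $(v_1,\dots,v_{n-1})$. There are fewer than $nm$ pairs $(a,j)$. Lemma 2.5 accounts for the last coordinate. ∎

It remains to show that three agents give only $O(m)$ boxes. Following [10], define a *cell* as the set of weight vectors with prescribed signs of all the expressions $\lambda_iu_{ij}-\lambda_lu_{lj}$. All weights in a cell have the same efficient allocations. Three agents can have quadratically many cells, but we will need only a few of them.

Call $\lambda$ *critical for $i$* if some $\lambda$-efficient allocation has $v_i>0$ and another has $v_i\le0$.

**Lemma 3.6.** *With three agents, the weights that are critical for a given agent meet at most $6m+1$ cells.*

*Proof.* Consider agent $3$, and normalize weights as $(y,z,1)$. Suppose that $\lambda=(y,z,1)$ and $\lambda'=(y',z',1)$ satisfy $y<y'$ and $z<z'$.

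If agent 3 attains a bad at $\lambda$, she is the only agent to attain it at $\lambda'$. If she attains a good at $\lambda'$, she is the only agent to attain it at $\lambda$. Hence her disutility in any $\lambda'$-efficient allocation is at least her disutility in any $\lambda$-efficient allocation. So $\lambda$ and $\lambda'$ cannot both be critical for her.

It follows that distinct critical weights have distinct ratios $y/z$. When they are ordered by this ratio, $y$ is nondecreasing and $z$ is nonincreasing. Each of the $3m$ signs is a monotone function of $y$, of $z$, or of $y/z$, so it changes at most twice along this order. ∎

**Lemma 3.7.** $K_3(m,B)=O(m)$.

*Proof.* From each box met by the $B$-balanced profiles, choose one such profile $v$, with allocation $x$ and weights $\lambda$. We shift a constant amount of weighted disutility to agent 3 and charge the box to the items that move.

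*Moving items.* Let $q_j=\max(\lambda_1u_{1j},\lambda_2u_{2j})$, achieved by agent $a(j)\in\{1,2\}$. For items with $q_ju_{3j}>0$, which include all bads, put $\theta_j=q_j/u_{3j}$. Keep $\lambda_1,\lambda_2$ fixed and vary the third weight. Agent 3 attains such a bad exactly when her weight is at most $\theta_j$. She attains such a good exactly when her weight is at least $\theta_j$. For all other items, her weight does not affect who attains them.

To *move* a bad is to pass the shares of agents 1 and 2 to agent 3. To move a good with $q_ju_{3j}>0$ is to pass the share of agent 3 to $a(j)$. Every move that passes a positive amount has $\theta_j\le\lambda_3$. Perform these moves in nonincreasing order of $\theta_j$. By the preceding paragraph, the allocation just before move $j$ is efficient for
$$\lambda^j=(\lambda_1,\lambda_2,\theta_j).$$
Let $w^j$ be its profile.

Move $j$ increases the disutility of neither agent 1 nor agent 2. It decreases the sum of their weighted disutilities by some $r_j\le|q_j|$, and it increases the disutility of agent 3 by $r_j/\theta_j$. After all moves, agents 1 and 2 hold no bads, so $\sum_jr_j\ge2$.

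Let $J$ be the shortest initial sequence of moves with $\sum_{j\in J}r_j\ge1/2$. For every $j\in J$,
$$\tfrac12\le\lambda_iw^j_i\le B\quad(i=1,2),\qquad0<\theta_jw^j_3\le B+\tfrac12\le2B.\tag{2}$$
The last bound uses $\theta_j\le\lambda_3$ and $\theta_j\le\theta_{j'}$ for all earlier moves $j'$.

*Case 1: $|q_j|\le6B$ for all $j\in J$.* For each $j\in J$, charge $|q_j|$ to the pair $(a(j),j)$. The box charges at least $1/2$ in total. We show that each of the at most $2m$ pairs receives $O(1)$.

Fix a pair $(a,j)$, and consider a box that charges it. Then $\theta_j=\rho\lambda_a$ for $\rho=u_{aj}/u_{3j}$. By (2), the merged profile of $w^j$ is $6B$-balanced in the two-agent instance $I_{a,j}$, with weights $(2\lambda_1,2\lambda_2)$. It is also $3B$-close to $(v_1,v_2)$.

Apply Lemma 2.5 first in $I_{a,j}$ and then in the original instance. For each integer $t$, only $O(1)$ of the boxes that charge $(a,j)$ have $v_a\in[2^t,2^{t+1})$. The charge $|q_j|=\lambda_a|u_{aj}|$ of such a box lies between $|u_{aj}|2^{-t-1}$ and $B|u_{aj}|2^{-t}$. Since it is at most $6B$, only values of $t$ with $|u_{aj}|2^{-t}\le12B$ occur. Summing the geometric series gives $O(1)$. So Case 1 contains $O(m)$ boxes.

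*Case 2: $|q_j|>6B$ for some $j\in J$.* At $\lambda^j$, both $a(j)$ and agent 3 attain $j$. Just before move $j$, some agent holds at least a third of it. Let her pass this share to another agent who attains it. The allocation stays $\lambda^j$-efficient.

This lowers one weighted disutility by more than $2B$: that of the giver if $j$ is a bad, and that of the receiver if $j$ is a good. By (2), that disutility goes from positive to negative, so $\lambda^j$ is critical for some agent. By Lemma 3.6, it lies in one of $O(m)$ cells.

Suppose that two chosen profiles $v,v'$ lead to the same cell. Let $\mu,\mu'$ be their critical weights and $w,w'$ the corresponding profiles from (2). Then $w'$ is also $\mu$-efficient, so $\mu\cdot w'=\mu\cdot w\le4B$. As $w'>0$, for $i=1,2$ we get
$$\frac{v'_i}{2B}\le w_i'\le\frac{4B}{\mu_i}\le4Bv_i .$$
By symmetry, $(v_1,v_2)$ and $(v_1',v_2')$ are $8B^2$-close. By Lemma 2.5, each cell accounts for $O(1)$ boxes. So Case 2 also contains $O(m)$ boxes. ∎

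Lemmas 3.5 and 3.7 give $K_n(m,1)=O(m^{n-2})$, which completes the proof of Theorem 3.1.

### 3.4 Constant Number of Items

*Proof of Theorem 3.2.* For the upper bound, we show that each price that matters has only $O(\log n)$ possible scales. Below, $j$ ranges over bads and $g$ over goods.

Let $c_{gj}=\max_iu_{ig}/|u_{ij}|$. By (1), every CE satisfies $p_g=\max_jc_{gj}\pi_j$. For each map $\sigma$ from goods to bads, define $z^\sigma\in\mathbb R^k$ by
$$z^\sigma_j=1-\sum_{g:\sigma(g)=j}c_{gj}.$$
Let $P=\operatorname{conv}\{z^\sigma\}\cap\mathbb R^k_{\ge0}$. This polytope depends only on the instance, and its number of vertices is bounded by a function of $m$. In any CE, every $z\in P$ satisfies
$$\pi\cdot z\ge\sum_j\pi_j-\sum_gp_g=n.$$

Fix a CE. Agent $i$ earns $E_i=\sum_j\pi_jx_{ij}\ge1$ from bads and spends $E_i-1$ on goods. Put
$$\varphi_{ij}=\pi_jx_{ij}/E_i,\qquad y_j=\sum_i\varphi_{ij},\qquad z^*_j=1-\sum_gc_{gj}\sum_ix_{ig}\varphi_{ij}.$$
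For each $g$, the numbers $\sum_ix_{ig}\varphi_{ij}$ form a probability distribution over $j$. Hence $z^*\in\operatorname{conv}\{z^\sigma\}$.

If $x_{ig}\varphi_{ij}>0$, then $p_g=\pi_ju_{ig}/|u_{ij}|\le c_{gj}\pi_j\le p_g$, so equality holds. Therefore
$$\pi_jz_j^*=\sum_i\varphi_{ij}E_i-\sum_i\varphi_{ij}(E_i-1)=y_j\ge0 .$$
Thus $z^*\in P$ and $\pi\cdot z^*=\sum_jy_j=n$. It follows that $z^*$ is a convex combination of vertices $z$ of $P$ with $\pi\cdot z=n$. For each $j$, one of these vertices has $z_j\ge z_j^*$, and so
$$y_j\le\pi_jz_j\le n.\tag{3}$$

Call $j$ *active* if $y_j\ge1/k$. By (3), an active price lies in one of $O(1)$ intervals, fixed by the instance, whose endpoints have ratio $kn$. Some bad has $y_j\ge n/k$, and its price lies in one of $O(1)$ intervals of ratio $k$.

Group the CE by their set of active bads and by the values $\lfloor\log_\alpha\pi_j\rfloor$ on that set. There are $O((\log n)^{k-1})$ groups. Every agent has $\varphi_{ij}\ge1/k$ for some $j$, so she holds an active bad. The minimum in (1) can therefore be restricted to active bads, and profiles in one group are $\alpha$-close. One CE from each group forms an $\alpha$-menu.

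For the lower bound, let $k\ge2$ and $R=\lceil\alpha^2\rceil+1$. For large $n$, let $L$ be the largest integer with $(k-1)R^L\le n/2$. For each $j<k$, take $R^L$ agents $(j,1),\dots,(j,R^L)$, and add further agents to reach $n$.

The disutility of agent $(j,\ell)$ for bad $j$ is the least power of $R$ that is at least $\ell$. All agents have disutility $n$ for bad $k$. All other disutilities equal $2n$.

Choose each of $\pi_1,\dots,\pi_{k-1}$ from $\{1,R,\dots,R^L\}$, and set $\pi_k=n-\sum_{j<k}\pi_j\ge n/2$. The ratio of disutility to $\pi$ lies in $[1,2]$ for bad $k$. It is at most $1$ for agent $(j,\ell)$ on bad $j$ when $\ell\le\pi_j$. It is at least $2$ in all other cases.

So we obtain a CE by sharing each bad $j<k$ equally among the agents $(j,\ell)$ with $\ell\le\pi_j$, and sharing bad $k$ equally among the rest. Agent $(j,1)$ has disutility $1/\pi_j$. This gives $(L+1)^{k-1}$ profiles, no two of them $\alpha^2$-close. ∎

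### 3.5 Selecting an Equilibrium

*Proof of Theorem 3.3(a).* Let $G_j=\operatorname{gm}(|u_{1j}|,\dots,|u_{nj}|)$ and $G=\max_jG_j$. Without goods,
$$\frac{h(\lambda)}{\operatorname{gm}(\lambda)}=\sum_j\frac{\min_i\lambda_i|u_{ij}|}{\operatorname{gm}(\lambda)}.$$
Term $j$ is at most $G_j$, with equality at $\lambda_i=1/|u_{ij}|$. By Proposition 2.3, $G\le n\Phi\le mG$. Rounding $G/n$ down to a nearby rational gives the first claim.

At a maximizer $\lambda$, some term $j$ is at least $G/m\ge G_j/m$. Scale $\lambda$ so that $\min_i\lambda_i|u_{ij}|=1$. Then the geometric mean of the numbers $\lambda_i|u_{ij}|$ is at most $m$, so each of them lies in $[1,m^n]$.

Round each of these numbers up to a power of $1+\varepsilon/3$. This does not decrease $h$, and it increases $\operatorname{gm}(\lambda)$ by a factor of at most $1+\varepsilon/3$. It therefore suffices to evaluate the ratio at $m\cdot O(n\log(2m)/\varepsilon)^n$ points and round the best value down. Since $(\ln 2m)^n\le 2m\cdot n!$, the time bound follows. ∎

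*Proof of Theorem 3.3(b).* We reduce from Clique. Take a graph on the vertices $\{1,\dots,N\}$ and a clique size $2\le\kappa\le N$. Let $A(t,t')=1$ if $t$ and $t'$ are adjacent vertices, and let $A(t,t')=0$ for all other pairs of integers. Put $L=\kappa N$. For $t\in\{0,\dots,L\}^{\kappa+1}$, define
$$F(t)=2\Big(\sum_it_i\Big)^2+\sum_{i<l\le\kappa}A(t_i,t_l),\qquad K=2L^2+\binom\kappa2 .$$
If there is a $\kappa$-clique, then some $t$ with $\sum_it_i=L$ has $F(t)=K$, with the last coordinate serving as slack. If there is none, then $F(t)\ge K$ implies $\sum_it_i\ge L+1$.

Let $e$ range over the vectors in $\{0,\dots,L\}^{\kappa+1}$ with one or two nonzero coordinates. By telescoping,
$$F(t)=\sum_{e\le t}w_e,$$
where the weights are as follows. If $e$ has the single nonzero entry $\ell$, then $w_e=2(2\ell-1)$. If $e$ has nonzero entries $\ell,\ell'$ in positions $i<l$, then $w_e=4$ for $l=\kappa+1$, and otherwise
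$$w_e=4+A(\ell,\ell')-A(\ell-1,\ell')-A(\ell,\ell'-1)+A(\ell-1,\ell'-1).$$
All $w_e$ are positive integers. Their sum $W=F(L,\dots,L)\ge K$ is polynomial in $N$.

*The instance.* There are $n=\kappa+2$ agents $0,1,\dots,\kappa+1$. Given an integer $R\ge2$, let $D=(8W^2R)^n$. Each $e$ is a bad, with disutility $w_e$ for agent $0$ and $w_eD^{L-e_i}$ for agent $i\ge1$. There is one good, which all agents value at $K-\frac12$. The instance is negative, because $h(\mathbf1)=W-K+\frac12>0$. Write $\Delta=D^{-\kappa L}$.

*If there is a clique,* take $t$ as above, and set $\lambda_0=1$ and $\lambda_i=D^{t_i-L}$. The good has price $K-\frac12$, and every bad $e\le t$ has price $-w_e$. Hence $h(\lambda)\ge\frac12$. Since $\prod_i\lambda_i=\Delta$, Proposition 2.3 gives
$$n\Phi\ge\tfrac12\Delta^{-1/n}.$$

*If there is no clique,* take any $\lambda$ with $h(\lambda)>0$, scaled so that $\lambda_0=1$. Then $|p_e(\lambda)|\le w_e$ for all $e$, so $h(\lambda)\le W$. The good has price at least $K-\frac12$, so $\sum_e|p_e(\lambda)|>K-\frac12$.

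Let $S$ be the set of bads with $|p_e(\lambda)|\ge w_e/(2W)$. The bads outside $S$ contribute at most $\frac12$ to this sum. Thus $\sum_{e\in S}w_e>K-1$, and by integrality $\sum_{e\in S}w_e\ge K$.

Put $t_i=\max_{e\in S}e_i$. Then $F(t)\ge K$, so $\sum_it_i\ge L+1$. The definition of $S$ gives $\lambda_i\ge D^{t_i-L}/(2W)$ for all $i\ge1$. Hence $\prod_i\lambda_i\ge(2W)^{-n}D\Delta$, and
$$n\Phi\le2W^2(D\Delta)^{-1/n}=\frac1{4R}\Delta^{-1/n}.$$

The two bounds differ by a factor $2R$, so an estimate within a factor $R$ decides Clique. The input size satisfies $s\le P\log_2R$, where $P$ is a fixed polynomial in $N$. Choosing $\log_2R=\lceil P^{1/\eta}\rceil$ gives $s\le(\log_2R)^{1+\eta}$, and hence $R\ge2^{s^{1-\eta}}$.

The reduction takes polynomial time and has $n=\kappa+2$. Clique is NP-hard and W[1]-hard in $\kappa$, and under ETH it has no $f(\kappa)N^{o(\kappa)}$ algorithm [7]. The theorem follows. ∎

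## 4 DISCUSSION

With a constant number of agents, the algorithm of [10] lists equilibria by visiting $O(m^n)$ cells. We showed that, at any fixed precision and for $n\ge3$, order $m^{n-2}$ equilibria can be necessary and always suffice. Without goods, the exponent falls to $\lfloor n/2\rfloor$. Lemma 3.4 locates the source of this gap: goods create more distinguishable equilibria than this only when the money passing through the market is large compared with the budgets.

The large numbers in Section 3.1 cannot be avoided. Suppose that all disutilities of bads lie in $[1,D]$. By (1), every ratio $v_i/v_1$ at a CE lies in $[1/D,D]$. Two CE profiles for which these ratios agree within a factor $2$ are $4$-close, since neither dominates the other. So for constant $n$ and $\alpha$, there is a menu of size $O((\log 2D)^{n-1})$.

Two questions remain. First, our upper bounds concern the size of a menu. One can extract such a menu from the output of [10], but we do not know how to compute it in time close to its size. Second, Theorem 3.3(a) estimates the value $\Phi$ without producing an exact CE, and we do not know whether its polynomial-time factor can be improved to $m^{o(1)}$.
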